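# Isotonic regression beyond i.i.d. data: degrees of freedom determine the calibration error

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasts are often calibrated by isotonic regression on data that are clustered, serially dependent or drifting. We give a distribution-free bound on the Expected Calibration Error (ECE) for such data. If the observations are locally dependent, with arbitrary and possibly different laws, then a fit with $\hat k$ distinct values has ECE $\widetilde O(n^{-1/3}+\hat k/n)$. Earlier bounds in terms of $\hat k$ assume i.i.d. sampling and scale as $\sqrt{\hat k/n}$.

We also prove a matching lower bound. For every label set, the worst-case ECE equals the worst-case degrees of freedom divided by $n$, up to logarithms. The rate is $n^{-1/3}$ for binary labels and $n^{-1/(\nu+2)}$ for a finite label set of rank $\nu$ over the rationals. For an infinite label set, the worst-case error does not vanish. Binary isotonic regression is uniformly calibrated on clusters of size $\tau$ if and only if $\tau=o(n^{1/3})$.

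## 1 Introduction

Isotonic calibration replaces a forecast by the monotone function of it that best fits held-out outcomes (Zadrozny and Elkan, 2002). The held-out data are often not i.i.d. They may be consecutive days of weather, repeated visits by the same patients, or the pooled pixels of several images (Viti and Holler, 2026). We ask when the fitted forecast is calibrated in such settings, with no assumption on how the outcome depends on the forecast.

For i.i.d. binary data, Rossellini et al. (2026) approach this question through the *degrees of freedom* $\hat k$, the number of distinct fitted values. Fitted values are distinct fractions, and few fractions have a small denominator, so $\hat k=O(n^{2/3})$ for every binary sequence (Dimitriadis et al., 2023). Rossellini et al. find the sharp constant. They also bound the ECE by $\widetilde O(\sqrt{\hat k/n})$, which gives the rate $\widetilde O(n^{-1/6})$. They suspect that this rate is loose, partly because typical samples should have far fewer than $n^{2/3}$ blocks, and partly because counting fractions says nothing about real-valued labels.

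Our first contribution shows that the loss comes from the square root. We prove that the ECE is $\widetilde O(n^{-1/3}+\hat k/n)$ for locally dependent observations, which need not be identically distributed. The deterministic count $O(n^{2/3})$ then gives the cube-root rate for binary labels. This covers stratified samples, small clusters, and geometrically mixing hidden Markov models.

Our second contribution shows that, in this generality, the count of fractions decides whether isotonic regression is calibrated. Any label sequence with many fitted values can be turned into a sampling model with proportionally large ECE. The worst-case rate therefore depends on the arithmetic of the labels. Up to logarithms, it is $n^{-1/3}$ for $\{0,1/2,1\}$ and $n^{-1/4}$ for $\{0,1/\sqrt2,1\}$. For real-valued labels it is of constant order, already for independent observations and for i.i.d. clusters of bounded size.

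## 2 Calibration error result

Let $Z_i=(X_i,Y_i)\in\mathbb R\times[0,1]$ for $i=1,\dots,n$. For an integer $\tau\ge1$, call the sample **$\tau$-local** if there are independent random elements $\omega_1,\omega_2,\dots$, called *sources*, and index sets $A_1,\dots,A_n$ such that:

- $Z_i$ is a measurable function of $(\omega_s)_{s\in A_i}$, and $|A_i|\le\tau$;
- each $A_i$ meets $A_{i'}$ for at most $\tau-1$ indices $i'\ne i$.

Independent observations are $1$-local. Independent clusters of size at most $\tau$ are $\tau$-local, whatever the dependence within a cluster. Functions of a sliding window of $w$ independent innovations are $(2w-1)$-local.

The test distribution is $P=\frac1n\sum_i\mathrm{Law}(Z_i)$. This is the common marginal when there is one, and the population law under proportional stratified sampling. We write $P(B)$ for $P(X\in B)$.

Let $\hat f:\mathbb R\to[0,1]$ be any nondecreasing function that agrees with the isotonic least squares fit at the $X_i$ and takes no other values. Denote its values by $v_1<\dots<v_{\hat k}$ and its level sets by $B_1,\dots,B_{\hat k}$. Its ECE is
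$$
\Delta(\hat f)=\mathbb E_P\big|\mathbb E_P[Y\mid \hat f(X)]-\hat f(X)\big|=\sum_{j=1}^{\hat k}\big|\mathbb E_P[(Y-v_j)\mathbf 1\{X\in B_j\}]\big|,
$$
with $\hat f$ held fixed. We use the standard description of the fit (Robertson et al., 1988, Chapter 1). It is the unique division of the ordered sample into blocks with strictly increasing means $v_j$ such that every initial segment of block $j$ has mean at least $v_j$. Tied covariates are never separated.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let the sample be $\tau$-local, let $n\ge2$ and $0<\delta\le1/2$, and put $\Lambda=\lceil C_0\tau\log(n/\delta)\rceil$. With probability at least $1-\delta$, every such $\hat f$ satisfies*
$$
\Delta(\hat f)\le\Lambda^{25}\,n^{-1/3}+\Lambda^{76}\,\frac{\hat k}{n}.
$$

For binary labels and polylogarithmic $\tau$, the right side is $\widetilde O(n^{-1/3})$. We have not optimized the powers of $\Lambda$.

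**Remark 1 (Markov chains).** Suppose $Z_i$ is a function of the state $\xi_i$ of a possibly inhomogeneous Markov chain on a standard Borel space. Let $\beta_m$ be the largest total variation distance between the law of $(\xi_i,\xi_{i+m})$ and the product of its marginals.

By the Markov property, the skeleton $\xi_m,\xi_{2m},\dots$ is within $n\beta_m$ in total variation of an independent sequence. Given the skeleton, each intervening segment can be generated from its adjacent skeleton states and a fresh source. The sample is thus within $n\beta_m$ of a $3m$-local one.

Since $\Delta$ is $2$-Lipschitz in $P$ for total variation, Theorem 1 holds with $\tau=3m$, after adding $2n\beta_m$ to the bound and $n\beta_m$ to the failure probability. Under geometric mixing we can take $m=O(\log n)$.

**Remark 2 (Randomized labels).** Replace $Y_i$ by $\mathbf 1\{U_i\le Y_i\}$, with independent uniform $U_i$. The new sample is binary and $(\tau+1)$-local, and the functional $\Delta$ is unchanged. For polylogarithmic $\tau$, the fit to these noisier labels has ECE $\widetilde O(n^{-1/3})$. Section 3 shows that the fit to the original labels can have ECE of constant order.

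### 2.1 Proof of Theorem 1

The endpoints of neighboring blocks all nearly minimize the same cumulative sum. If many of these blocks had a large error, that sum would return almost to its minimum many times, with substantial noise between the returns. We show that this is unlikely.

*Proof.* We take $C_0$ large. Then $\Lambda\ge C_0$, $\tau\le\Lambda/C_0$ and $\log n\le\Lambda/C_0$, and we use these inequalities to absorb constants. We may assume $\Lambda\le n$, since $\Delta\le1$.

**Step 1: a finite grid.** Cut the line on both sides of each $(i/n)$-quantile of $X$ under $P$, for $1\le i<n$. This gives left half-lines $\emptyset=H_0\subset\dots\subset H_M=\mathbb R$ with $M<2n$. Each cell $H_a\setminus H_{a-1}$ is either a single point or *light*, meaning that its mass is at most $1/n$.

For $B\subseteq\mathbb R$ and $t\in[0,1]$, let $N(B)=\#\{i:X_i\in B\}$ and
$$
S_t(B)=\sum_{i}(Y_i-t)\mathbf 1\{X_i\in B\},\qquad W_t(B)=S_t(B)-n\,\mathbb E_P[(Y-t)\mathbf 1\{X\in B\}].
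$$
Write $\|\cdot\|$ for the $L^2$ norm of a random variable. For $t\in\mathcal T=\{0,1/n,\dots,1\}$, define a deterministic pseudometric and a random set of near-minimizers:
$$
d_t(a,b)=\|W_t(H_b)-W_t(H_a)\|,\qquad \mathcal N_t(h)=\{a:S_t(H_a)\le\min_bS_t(H_b)+h\}.
$$
Let $\mathcal R=\{\Lambda^{72},\Lambda^{78},\Lambda^{84},\dots\}$. The following key lemma is proved in Appendix A.

**Lemma 2.** *With probability $1-O(n^3e^{-\Lambda})$, the following holds for all $t\in\mathcal T$ and $r\in\mathcal R$. If $a_0\le\dots\le a_p$ lie in $\mathcal N_t(r/\Lambda^{17})$ and have $d_t$-diameter at most $D$, then*
$$
\#\{j:d_t(a_{j-1},a_j)>r\}\le\Lambda^3\sqrt{D/r}.
$$

By Lemma 5(a,b) in Appendix B and a union bound, with probability $1-O(n^3e^{-\Lambda})$ every $t\in\mathcal T$ and every grid interval $B=H_b\setminus H_a$ satisfy
$$
|W_t(B)|\le\Lambda^3d_t(a,b)+\Lambda^6,\qquad d_t(a,b)^2\le\tau nP(B).\tag{1}
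$$
The two failure probabilities add up to at most $\delta$. The rest of the proof is deterministic.

**Step 2: the error of one block.** Since $N(B)-nP(B)=W_0(B)-W_1(B)$, (1) and the AM–GM inequality give
$$
|N(B)-nP(B)|\le nP(B)/2+\Lambda^7/10\tag{2}
$$
for grid intervals. In particular, a light cell holds at most $\Lambda^7/5$ observations.

Let $F_j=B_1\cup\dots\cup B_j$, with $F_0=\emptyset$, and let $a_j$ be the largest index with $H_{a_j}\subseteq F_j$. The difference $F_j\setminus H_{a_j}$ is empty or lies in a light cell. For $j<j'$, (2) and (1) therefore give
$$
nP(H_{a_{j'}}\setminus H_{a_j})\le2N(F_{j'}\setminus F_j)+\Lambda^7,\qquad d_t(a_j,a_{j'})\le\Lambda^4\sqrt{N(F_{j'}\setminus F_j)}.\tag{3}
$$

Put $m_j=N(B_j)$ and $e_j=|W_{v_j}(B_j)|$. Since $S_{v_j}(B_j)=0$, we have $n\Delta(\hat f)=\sum_je_j$.

Replacing $B_j$ by $B_j^\circ=H_{a_j}\setminus H_{a_{j-1}}$ changes $W_{v_j}$ by at most $2(\Lambda^7/5+1)$. Replacing $v_j$ by $t$ then changes it by $|v_j-t|\,|N(B_j^\circ)-nP(B_j^\circ)|$. By (1)–(3), every $t\in\mathcal T$ satisfies
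$$
e_j\le\Lambda^3d_t(a_{j-1},a_j)+|v_j-t|\,m_j+2\Lambda^7.\tag{4}
$$
Choosing $|t-v_j|\le1/n$ and using (3) gives $e_j\le\Lambda^8\sqrt{m_j}$. Hence
$$
\sum_je_j^2\le\Lambda^{16}n.\tag{5}
$$

**Step 3: few blocks have a large error.** Fix $r\in\mathcal R$ with $r\le n^{1/3}$, and put $h=r/\Lambda^{18}$ and $m=\sqrt{nh}$. Set aside the blocks with $\lfloor N(F_{j-1})/m\rfloor\ne\lfloor N(F_j)/m\rfloor$. There are at most $\sqrt{n/h}$ of them. Group the other blocks by the pair
$$
\big(\lfloor N(F_j)/m\rfloor,\ \lfloor v_j\sqrt{n/h}\rfloor\big).
$$
Both coordinates are nondecreasing in $j$, so there are at most $3\sqrt{n/h}$ groups. Each group is a run of consecutive blocks $j_1,\dots,j_2$. It contains at most $m$ observations, and its fitted values differ by at most $\sqrt{h/n}$.

Consider one group. Let $v=v_{j_1}$, and choose $t\in\mathcal T$ with $|t-v|\le1/n$. The initial-segment property gives, for every left half-line $H$,
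$$
S_v(H)\ge\sum_{i:X_i\in H}(\hat f(X_i)-v)\ge S_v(F_{j_1-1}).
$$
On the other hand, for $j_1-1\le j\le j_2$,
$$
S_v(F_j)-S_v(F_{j_1-1})=\sum_{l=j_1}^{j}(v_l-v)m_l\le h.
$$
Passing from $v$ to $t$ changes each sum by at most $1$. Passing from $F_j$ to $H_{a_j}$ changes it by at most $\Lambda^7$. Since $h+2+\Lambda^7\le\Lambda h$, the indices $a_{j_1-1},\dots,a_{j_2}$ lie in $\mathcal N_t(r/\Lambda^{17})$. By (3), their diameter is at most $\Lambda^4\sqrt m\le(nr)^{1/4}$.

By Lemma 2, all but $\Lambda^3(n/r^3)^{1/8}$ blocks of the group have $d_t(a_{j-1},a_j)\le r$. For those blocks, (4) gives $e_j\le\Lambda^3r+h+1+2\Lambda^7\le\Lambda^4r$. Summing over groups and using $n/r^3\ge1$,
$$
\#\{j:e_j>\Lambda^4r\}\le4\Lambda^3\sqrt{n/h}\,(n/r^3)^{1/8}\le\Lambda^{13}\sqrt{n/r}\,(n/r^3)^{1/6}=\frac{\Lambda^{13}n^{2/3}}{r}.\tag{6}
$$

**Step 4: summation.** Blocks with $e_j\le\Lambda^{76}$ contribute at most $\Lambda^{76}\hat k$ to $\sum_je_j$. By (5), blocks with $e_j>\Lambda^4n^{1/3}$ contribute at most $\Lambda^{12}n^{2/3}$.

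Every other block has $\Lambda^4r<e_j\le\Lambda^{10}r$ for some $r\in\mathcal R$ with $r\le n^{1/3}$. There are at most $\Lambda$ such scales, and by (6) each contributes at most $\Lambda^{23}n^{2/3}$. Thus $\sum_je_j\le\Lambda^{76}\hat k+\Lambda^{25}n^{2/3}$. ∎

## 3 Consequences for worst-case calibration

Fix a label set $\mathcal Y$ with $\{0,1\}\subseteq\mathcal Y\subseteq[0,1]$. Let $K_n=K_n(\mathcal Y)$ be the largest number of distinct values in the isotonic fit of a sequence in $\mathcal Y^n$.

Equivalently, $K_n$ is the largest number of nonempty multisets of labels with distinct means and total size $n$. The blocks of any fit are such multisets, even when covariates are tied. Conversely, given such multisets, order them by their means and list each in nonincreasing order. They are then the blocks of the fit.

Fix any measurable rule for choosing the extension $\hat f$. Let $\mathcal E_{n,\tau}(\mathcal Y)$ be the supremum of $\mathbb E\Delta(\hat f)$ over $\tau$-local samples with labels in $\mathcal Y$.

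**Theorem 3.** *There are absolute constants $c,C>0$ such that, for every $\mathcal Y$, $n\ge44$ and $\tau\ge1$,*
$$
c\min\Big\{1,\frac{\tau K_n}{n}\Big\}\le\mathcal E_{n,\tau}(\mathcal Y)\le\min\Big\{(C\tau\log n)^{76}\,\frac{K_n}{n},\ C\sqrt{\frac{\tau K_n}{n}}\Big\}.
$$
*If $\tau K_n\ge12n$ and $2\tau$ divides $n$, then $\mathbb E\Delta(\hat f)\ge c$ for some sample of i.i.d. clusters of size $\tau$ in which all observations have the same law.*

For polylogarithmic $\tau$, the theorem gives
$$
\mathcal E_{n,\tau}(\mathcal Y)=\widetilde\Theta\big(K_n(\mathcal Y)/n\big).
$$
For an arbitrary sequence $\tau=\tau_n$, it shows that the worst-case ECE tends to zero exactly when $\tau K_n/n\to0$. The next proposition evaluates $K_n$.

**Proposition 4.**

*(a) If $\mathcal Y$ is finite and spans a space of dimension $\nu$ over $\mathbb Q$, then $K_n\asymp n^{(\nu+1)/(\nu+2)}$, with constants depending on $\mathcal Y$.*

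*(b) If $\mathcal Y=\{0,1/q,\dots,1\}$, then $K_n\asymp\min\{n,q^{1/3}n^{2/3}\}$, with absolute constants.*

*(c) If $\mathcal Y$ is infinite, then $K_n=n$.*

| Labels | Worst-case ECE for fixed $\tau$, up to logarithms | Worst-case ECE vanishes iff |
|---|---|---|
| $\{0,1\}$ | $n^{-1/3}$ | $\tau=o(n^{1/3})$ |
| $\{0,1/q,\dots,1\}$, $q\le n$ | $(q/n)^{1/3}$ | $q\tau^3=o(n)$ |
| finite, rank $\nu$ | $n^{-1/(\nu+2)}$ | $\tau=o(n^{1/(\nu+2)})$ |
| infinite | $1$ | never |

*Proof of Proposition 4.* We extend the counting argument of Dimitriadis et al. (2023) and Rossellini et al. (2026). Let $Q(m)$ be the number of distinct means of multisets of at most $m$ labels. Appending a $1$ to a sequence shows that $K_n$ is nondecreasing in $n$. Also, at most $n/m$ blocks have size greater than $m$. Hence
$$
\min\{Q(m),\lfloor n/m\rfloor\}\le K_n\le Q(m)+n/m.
$$

(a) The labels generate a free abelian group of rank $\nu$. A sum of at most $m$ labels has coordinates $O(m)$ in a fixed basis, so $Q(m)=O(m^{\nu+1})$.

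Conversely, choose labels $y_1,\dots,y_\nu$ that are linearly independent over $\mathbb Q$. Consider the primitive integer vectors $(a_1,\dots,a_\nu,b)$ with $a_i\ge0$ and $\sum_ia_i\le b\le m$. After padding with zeros, they give distinct means $\sum_ia_iy_i/b$. Primitive vectors have positive density, so $Q(m)\gtrsim m^{\nu+1}$. Take $m=\lceil n^{1/(\nu+2)}\rceil$.

(b) Here $Q(m)=1+q\sum_{b\le m}\varphi(b)\asymp qm^2$, where $\varphi$ is Euler's totient. Take $m=\lceil(n/q)^{1/3}\rceil$, and note that $K_n\le n$.

(c) Use a strictly increasing sequence. ∎

### 3.1 Proof of Theorem 3

*Proof.* Write $K=K_n$.

**Upper bounds.** We have $\hat k\le K$ and $K\ge K_n(\{0,1\})\gtrsim n^{2/3}$. Theorem 1 with $\delta=1/n$ gives the first bound.

The second adapts the argument of Rossellini et al. (2026). Let $\mathcal U$ be the class of unions of at most $K$ intervals. Since $W_v=(1-v)W_0+vW_1$, separating positive and negative terms gives
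$$
n\Delta(\hat f)\le2\sup_{U\in\mathcal U}|W_0(U)|+2\sup_{U\in\mathcal U}|W_1(U)|.
$$
Greedy coloring splits the sample into $\tau$ classes of independent observations, of sizes $n_1,\dots,n_\tau$.

For a class of sets of VC dimension $V$, the expected supremum of the absolute Rademacher sum over any $m$ fixed points is $O(\sqrt{Vm})$ (Dudley, 1978). The class $\mathcal U$ has VC dimension $2K$. Symmetrization and contraction within each color give
$$
n\,\mathbb E\Delta(\hat f)\lesssim\sum_l\sqrt{Kn_l}\le\sqrt{\tau Kn}.
$$

**Lower bounds.** We build blocks from an extremal configuration and randomize only their positions. For $n\ge44$ we have $K\ge12$, since twelve reduced fractions in $[0,1]$ have denominators summing to $44$.

Take $K$ multisets with distinct means and total size $n$, and keep the $k$ smallest. The even integer $k$ and an integer $\ell\ge1$ will be chosen below. To a multiset of size $m$, add $m$ zeros and $m$ ones, and repeat the result $\lceil\ell/m\rceil$ times. This changes its mean from $u$ to $(u+1)/3$.

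We obtain *patterns* $1,\dots,k$ with means $1/3\le u_1<\dots<u_k\le2/3$. Each has at least $\ell$ zeros and $\ell$ ones. A pattern built from a multiset of size $m$ has size at most $3(m+\ell)$.

Divide the line into *zones* $z=1,2,\dots$, each with six *slots*. A label $y$ in slot $p$ of zone $z$ receives the covariate $6z+p-y/2$. Thus $Y$ is one fixed function of $X$, and labels decrease within each slot. Zone $z$ hosts two patterns:

| | Slot 1 | Slot 2 or 4 | Slot 3 or 5 | Slot 6 |
|---|---|---|---|---|
| Pattern $2z-1$ | all other labels | $\ell$ zeros | | |
| Pattern $2z$ | | | $\ell$ ones | all other labels |

Each copy of a pattern uses one fair coin to choose the slot for its $\ell$ movable labels. *Padding* observations have label $1$ and lie in zone $k/2+1$.

Every copy is laid out in nonincreasing order. So, however many copies zone $z$ contains, its initial segments have mean at least $u_{2z-1}$ and its final segments have mean at most $u_{2z}$. The isotonic fit of the zone alone therefore lies in $[u_{2z-1},u_{2z}]$. These ranges are disjoint and increasing, so the global fit is the concatenation of the fits of the zones.

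Call zone $z$ *good* if:

- it contains exactly one copy of each of its patterns;
- their movable labels are in slots 2 and 3;
- either $z=1$ or pattern $2z-2$ is present.

In a good zone, the two patterns are blocks of the fit. The support points of $P$ in slots 1 and 2 are all observed. So are the neighboring support points on either side, and these have different fitted values. Hence, for every extension rule, $\{\hat f=u_{2z-1}\}$ meets the support of $P$ exactly in slots 1 and 2.

In both models below, the expected number of copies of each pattern is one. The measure $nP$ on slots 1 and 2 is then pattern $2z-1$ with $\ell/2$ of its zeros removed. Consequently
$$
n\,\mathbb E_P\big[(Y-u_{2z-1})\mathbf 1\{\hat f(X)=u_{2z-1}\}\big]=\frac{\ell u_{2z-1}}2\ge\frac\ell6,
$$
and so
$$
\Delta(\hat f)\ge\frac{\ell}{6n}\,\#\{\text{good zones}\}.\tag{7}
$$

*First model.* Let $k=2\lfloor K/12\rfloor$ and $\ell=\min\{\tau,\lfloor n/K\rfloor\}$. The patterns have total size at most $6kn/K\le n$. Use one copy of each, and pad to size $n$. The only sources are the coins, so the sample is $\tau$-local. Each zone is good with probability $1/4$, and (7) gives
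$$
\mathbb E\Delta(\hat f)\ge\frac{k\ell}{48n}\ge c\min\{1,\tau K/n\}.
$$

*Second model.* Suppose $\tau K\ge12n$, so that $\tau\ge12$. Let $k=n/\tau\le K/12$ and $\ell=\lfloor\tau/6\rfloor$. Each of the $k$ smallest multisets has size at most $2n/K\le\tau/6$, so each pattern has size at most $\tau$.

Generate $k$ independent clusters. Each draws a uniformly random pattern and a coin, pads to size $\tau$, and permutes its observations uniformly. The probability that two or three specified patterns are each drawn exactly once is bounded below by an absolute constant. So is the probability that a given zone is good. Since $k\ell\ge n/12$, (7) gives $\mathbb E\Delta(\hat f)\ge c$. ∎

### 3.2 Comparison with earlier guarantees

The closest work is Rossellini et al. (2026), whose $\widetilde O(n^{-1/6})$ bound is for i.i.d. binary data. Van der Laan and Alaa (2025) obtain a similar square-root dependence on the number of bins for general binning calibrators. Theorem 1 makes this dependence linear for isotonic regression, and it needs neither independence nor identical distributions.

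Van der Laan et al. (2023) prove the rate $n^{-1/3}$ for i.i.d. data under a bounded-variation condition, which we do not assume. Allen et al. (2025) and Gavrilopoulos and Ziegel (2026) use exchangeability to construct sets that contain a calibrated prediction. Such guarantees do not bound the ECE of the fitted function. Zhang (2002) allows dependent errors, but bounds the estimation risk for a monotone target. To our knowledge, Theorem 3 is the first result in which the arithmetic of the labels limits the calibration of isotonic regression.

## 4 Discussion

Our results determine the exponent of $n$ for polylogarithmic $\tau$, and the exact range of $\tau$ for which the worst-case error vanishes. Three matters are not settled here.

First, the powers of $\tau\log n$ in Theorem 1 are too large for numerical use. For $\tau=n^\alpha$ with $0<\alpha<1/3$, our upper and lower bounds for binary labels have different exponents. We expect the lower bound $\tau K_n/n$ to be correct for independent clusters, up to logarithms.

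Second, Remark 1 relies on a hidden Markov structure. We do not know whether geometric $\beta$-mixing alone suffices for Theorem 1.

Third, our lower bounds use either unequal covariate distributions or dependence within clusters, so they do not apply to i.i.d. observations. They do show that no uniform guarantee for i.i.d. real-valued labels can extend to either setting. Remark 2 gives a simple way to restore the guarantee.

## A Proof of the key lemma

We use Lemmas 5–7, which are stated and proved in Appendix B. For a finite set $I$, a vector $\mu\in\mathbb R^I$ and a nonempty family $\Sigma$ of nonempty subsets of $I$, define
$$
\Psi(w)=\min_{\sigma\in\Sigma}\max\Big\{\max_{x\in I}(w_x-\mu_x),\ \max_{x\in\sigma}(\mu_x-w_x)\Big\}\ge0.\tag{8}
$$
This is small when $w$ nearly satisfies all the constraints $w_x\le\mu_x$ and those in some $\sigma$ are nearly tight.

*Proof of Lemma 2.* We first treat one scale. Fix $t\in\mathcal T$, $\rho\in\mathcal R$ and a grid index $o$. Let $I=\{x:d_t(o,x)\le\rho\}$ and $L=\Lambda^3$. Let $\mathcal B(t,\rho,o)$ be the event that $I\cap\mathcal N_t(\rho/\Lambda^{17})$ contains $o$ and also contains indices
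$$
x_1<x_1'\le x_2<x_2'\le\dots\le x_L<x_L'\quad\text{with}\quad d_t(x_j,x_j')>\rho/\Lambda^6\ \text{ for all }j.
$$
We show that this event has probability $O(e^{-\Lambda})$. For $x\in I$, put
$$
V_x=\frac{W_t(H_o)-W_t(H_x)}\rho,\qquad\mu_x=\frac{\mathbb ES_t(H_x)-\mathbb ES_t(H_o)}\rho.
$$
Then $\|V_x\|\le1$ and $V_x-\mu_x=(S_t(H_o)-S_t(H_x))/\rho$. Let $\eta=1/(4\Lambda^6)$. Let $\Sigma$ be the deterministic family of $\Lambda$-element sets $\sigma\subseteq I$ with $\det\mathrm{Cov}(V_\sigma)\ge\eta^{2\Lambda}$.

**Step 1: many pairs give many directions.** Consider any fixed list of pairs as above. Let $\xi_j$ be $V_{x_j'}-V_{x_j}$, normalized in $L^2$. The corresponding intervals are disjoint, so by Lemma 5(c) the Gram matrix of the $\xi_j$ has operator norm at most $2\tau^2$. If $\Pi$ is the orthogonal projection onto a subspace of $L^2$ of dimension less than $\Lambda$, it follows that
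$$
\sum_{j=1}^L\|\Pi\xi_j\|^2\le2\tau^2\Lambda\le L/2.
$$
Some $\xi_j$ is therefore at distance at least $1/2$ from the subspace. One of $V_{x_j},V_{x_j'}$ is then at distance at least $\eta$ from it.

Choose $\Lambda$ endpoints successively in this way, each time using the span of the previous choices. Their Gram determinant is at least $\eta^{2\Lambda}$, so they form a member of $\Sigma$. Hence either $\mathcal B(t,\rho,o)$ is empty, or $\Sigma\neq\emptyset$ and
$$
\mathcal B(t,\rho,o)\subseteq\{\Psi(V)\le\Lambda^{-17}\}.
$$

**Step 2: comparison with a Gaussian vector.** Let $G$ be centered Gaussian with the covariance of $V$. Lemma 6 with $J=\Lambda$ gives $\mathbb P(\Psi(G)\le\Lambda^{-16})\le4e^{-\Lambda}$. Define
$$
p_\sigma(w)=\sum_{x\in I}e^{\Lambda^{19}(w_x-\mu_x)}+\sum_{x\in\sigma}e^{\Lambda^{19}(\mu_x-w_x)},\qquad g=\Big(\sum_{\sigma\in\Sigma}p_\sigma^{-1}\Big)^{1/\Lambda^2}.
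$$
Since $2|I|\le e^\Lambda$ and $|\Sigma|\le e^{\Lambda^2}$,
$$
e^{-1-\Lambda^{17}\Psi}\le g\le e^{1-\Lambda^{17}\Psi}.
$$
In particular, $\mathbb Eg(G)\le5e^{1-\Lambda}$. By Lemma 7(a), $g$ is $49\Lambda^{19}$-tame, and hence $\Lambda^{20}$-tame. Since $\rho\ge\Lambda^{70}$, Lemma 7(b) applies and gives
$$
\mathbb P(\Psi(V)\le\Lambda^{-17})\le e^2\,\mathbb Eg(V)\le2e^2\,\mathbb Eg(G)\le10e^{3-\Lambda}.
$$

All distances are at most $\sqrt{\tau n}\le n$, so at most $n$ scales $\rho$ give nonempty events. With probability $1-O(n^3e^{-\Lambda})$, no event $\mathcal B(t,\rho,o)$ occurs. Assume this from now on.

**Step 3: iteration over scales.** Let $A\subseteq\mathcal N_t(\rho/\Lambda^{17})$ have diameter at most $\rho$, where $\rho\in\mathcal R$. Scan $A$ from left to right, splitting it into maximal runs of diameter at most $\rho/\Lambda^6$. The first element of each new run is at distance greater than $\rho/\Lambda^6$ from some element of the preceding run. There are therefore at most $\Lambda^3$ runs, since otherwise $\mathcal B(t,\rho,o)$ would occur for any $o\in A$.

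Now take $a_0,\dots,a_p$ as in the lemma. If $D\le r$, there is nothing to prove. Otherwise let $l$ be the least integer with $\Lambda^{6l}r\ge D$. Apply the splitting recursively at the scales $\rho=\Lambda^{6l}r,\dots,\Lambda^6r$. This gives at most $\Lambda^{3l}\le\Lambda^3\sqrt{D/r}$ runs, each of diameter at most $r$. A consecutive pair at distance greater than $r$ must cross from one run to the next. ∎

## B Supporting lemmas

For a measurable $\phi:\mathbb R\times[0,1]\to[-1,1]$, write $W[\phi]=\sum_i(\phi(Z_i)-\mathbb E\phi(Z_i))$. Discard unused sources, and consider the martingale decomposition
$$
W[\phi]=\sum_sD_s[\phi],\qquad D_s[\phi]=\mathbb E\big[W[\phi]\mid\omega_1,\dots,\omega_s\big]-\mathbb E\big[W[\phi]\mid\omega_1,\dots,\omega_{s-1}\big].
$$
Each source affects at most $\tau$ observations, and martingale differences are orthogonal. So
$$
|D_s[\phi]|\le2\tau,\qquad\sum_s\|D_s[\phi]\|^2=\|W[\phi]\|^2.\tag{9}
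$$
Moreover, $D_s[\phi]$ depends only on the sources in $\bar A_s=\bigcup_{i:s\in A_i}A_i$, a set of size at most $\tau^2$. The relation $s'\in\bar A_s$ is symmetric. Hence $\Gamma_s=\{s':\bar A_{s'}\cap\bar A_s\ne\emptyset\}$ has size at most $\tau^4$.

**Lemma 5.**

*(a) $\|W[\phi]\|^2\le\tau nP(\phi\ne0)$.*

*(b) With probability at least $1-e^{-\Lambda}$, $|W[\phi]|\le\Lambda^3\|W[\phi]\|+\Lambda^6$.*

*(c) If the sets $\{\phi_j\neq0\}$ are disjoint, then for all real $c_j$,*
$$
\Big\|\sum_jc_jW[\phi_j]\Big\|^2\le2\tau^2\sum_jc_j^2\|W[\phi_j]\|^2.
$$

*Proof.* (a) Each summand is correlated with at most $\tau$ summands, itself included. Bound each covariance by the average of the two variances.

(b) As in Janson (2004), color the sources with at most $\tau^4$ colors so that the $D_s$ of each color are independent. By Bernstein's inequality, a color with variance $\sigma^2$ contributes at most $2\sigma\sqrt\Lambda+3\tau\Lambda$ in absolute value, except with probability $2e^{-2\Lambda}$. By (9) and Cauchy–Schwarz, the total is at most $2\tau^2\sqrt\Lambda\,\|W[\phi]\|+3\tau^5\Lambda$. The failure probability is at most $2\tau^4e^{-2\Lambda}\le e^{-\Lambda}$.

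(c) Let $\nabla_sW$ be the change in $W$ when $\omega_s$ is resampled. If $W=\sum_AW_A$ is the orthogonal Hoeffding decomposition, then $\frac12\sum_s\|\nabla_sW\|^2=\sum_A|A|\,\|W_A\|^2$ (Efron and Stein, 1981). For a linear combination of the $W[\phi_j]$, only sets with $1\le|A|\le\tau$ appear. Thus
$$
\|W\|^2\le\tfrac12\sum_s\|\nabla_sW\|^2\le\tau\|W\|^2.
$$
Resampling one source changes at most $\tau$ observations, and hence at most $2\tau$ of the $W[\phi_j]$. By Cauchy–Schwarz,
$$
\Big(\sum_jc_j\nabla_sW[\phi_j]\Big)^2\le2\tau\sum_jc_j^2(\nabla_sW[\phi_j])^2.
$$
Take expectations, sum over $s$, and use the preceding display on both sides. ∎

The next lemma follows the idea of Nazarov (2003): points near the boundary of a polyhedron can be pushed outward without collisions. Fang et al. (2023) develop that idea to bound integrals of Gaussian derivatives over polytopes.

**Lemma 6.** *Let $J\ge5$ and $|I|\le e^J$. Let $G\in\mathbb R^I$ be centered Gaussian with variances at most $1$. Suppose every $\sigma\in\Sigma$ has $J$ elements and $\det\mathrm{Cov}(G_\sigma)\ge\eta^{2J}$. If $0<\epsilon\le\eta^2/(11J^3)$, then the function (8) satisfies $\mathbb P(\Psi(G)\le\epsilon)\le4e^{-J}$.*

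*Proof.* Write $G_x=\langle b_x,z\rangle$, where $z$ has the standard Gaussian law $\pi$ and $|b_x|\le1$. Let $E$ be the set of $z$ for which $\Psi(G)\le\epsilon$ and $\max_xG_x\le2\sqrt J$. The second condition fails with probability at most $e^{-J}$. It suffices to show that $\pi(E)\le e^{1-J}$.

Put $\kappa=e/\eta^2$, and define
$$
u_x(z)=\langle b_x,z\rangle-\mu_x+(4J-1)\epsilon,\qquad\Phi(z)=\frac\kappa2\max_{\sigma\in\Sigma}\sum_{x\in\sigma}u_x(z)_+^2.
$$
The function $\Phi$ is convex. On $E$, every $u_x$ is at most $4J\epsilon$, and some $\sigma$ has $u_x\ge(4J-2)\epsilon$ for all $x\in\sigma$. Since $J(4J-2)^2>(J-1)(4J)^2$, every maximizing $\sigma$ has $u_x>0$ for all $x\in\sigma$.

Partition $E$ according to the first maximizing $\sigma$ in a fixed ordering. On the corresponding piece, set
$$
T(z)=z+\kappa\sum_{x\in\sigma}u_x(z)\,b_x.
$$
Then $T(z)-z$ is a subgradient of $\Phi$ at $z$. Hence $\langle T(z)-T(z'),z-z'\rangle\ge|z-z'|^2$, and $T$ is injective on $E$. On each piece $T$ is affine, with determinant
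$$
\det\big(\mathrm{Id}+\kappa\,\mathrm{Cov}(G_\sigma)\big)\ge(\kappa\eta^2)^J=e^J.
$$
The coefficients $\kappa u_x(z)$ are positive, and their sum is at most $4\kappa J^2\epsilon\le1/J$. So $|T(z)|^2-|z|^2\le4/\sqrt J+1/J^2\le2$, and $T$ lowers the Gaussian density by a factor of at most $e$. Changing variables on each piece gives $1\ge\pi(T(E))\ge e^{J-1}\pi(E)$. ∎

The last lemma uses Slepian–Stein interpolation, as in Chernozhukov et al. (2013). We need a multiplicative error because the probabilities being compared are very small.

Call a smooth function $g:\mathbb R^I\to(0,\infty)$ **$\gamma$-tame** if there are nonnegative functions $U_{\mathbf x}$, indexed by $\mathbf x\in I^k$ for $k=0,1,2,3$, with $U_\emptyset=g$ and
$$
|\partial_{\mathbf x}g|\le U_{\mathbf x},\qquad\sum_{\mathbf x\in I^k}U_{\mathbf x}\le\gamma^kg,\qquad U_{\mathbf x}(w+w')\le e^{\gamma\|w'\|_\infty}U_{\mathbf x}(w).
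$$

**Lemma 7.**

*(a) The functions $e^{\pm\gamma w_x+c}$ are $\gamma$-tame, and so are finite sums of $\gamma$-tame functions. If $g$ is $\gamma$-tame and $|\alpha|\le1$, then $g^\alpha$ is $7\gamma$-tame.*

*(b) Let $V_x=W[\phi_x]/\rho$ for $x\in I$, with $\|V_x\|\le1$. Let $G$ be centered Gaussian with the covariance of $V$. If $g$ is $\gamma$-tame, $\gamma\ge1$ and $\rho\ge\Lambda^{10}\gamma^3$, then $\mathbb Eg(V)\le2\,\mathbb Eg(G)$.*

*Proof.* (a) The first two claims are immediate. For the third, expand each derivative of $g^\alpha$ by the chain rule. Replace each coefficient by its absolute value, and each derivative of $g$ by its majorant $U$. The resulting majorants of orders $1,2,3$ sum to at most $\gamma g^\alpha$, $3\gamma^2g^\alpha$ and $13\gamma^3g^\alpha$. Each term is a power of $g$, with exponent in $[-4,1]$, times at most three factors $U$. It therefore satisfies the shift condition with constant $7\gamma$.

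(b) Write $V=\sum_sV^s$ with $V^s_x=D_s[\phi_x]/\rho$, and put $\zeta=2\Lambda^5/\rho$, so that $\gamma\zeta\le1$. By (9) and $|\Gamma_s|\le\Lambda^4$,
$$
\sum_{s''\in\Gamma_s\cup\Gamma_{s'}}\|V^{s''}\|_\infty\le\zeta\ \text{ for all }s,s',\qquad\sum_s\sum_{s'\in\Gamma_s}\mathbb E|V^s_xV^{s'}_y|\le\Lambda^4\ \text{ for all }x,y.\tag{10}
$$

Take $G$ independent of the sources. Let $R=\sqrt\theta\,V+\sqrt{1-\theta}\,G$ and $\psi(\theta)=\mathbb Eg(R)$. Obtain $R_s$ from $R$ by deleting the summands indexed by $\Gamma_s$, and $R_{ss'}$ by deleting those indexed by $\Gamma_s\cup\Gamma_{s'}$. Then $R_s$ is independent of $V^s$, and $R_{ss'}$ is independent of $(V^s,V^{s'})$.

The derivatives of $g$ up to order three grow at most exponentially. We may therefore differentiate under the expectation and use Gaussian integration by parts. For $0<\theta<1$,
$$
2\psi'(\theta)=\theta^{-1/2}\sum_s\mathbb E\langle V^s,\nabla g(R)\rangle-\sum_{x,y}\mathrm{Cov}(V_x,V_y)\,\mathbb E\partial_{xy}g(R).
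$$
We have $\mathbb E\langle V^s,\nabla g(R_s)\rangle=0$ and $\mathrm{Cov}(V_x,V_y)=\sum_s\sum_{s'\in\Gamma_s}\mathbb E[V_x^sV_y^{s'}]$. Thus $2\psi'(\theta)$ is the sum, over $s$, $s'\in\Gamma_s$ and $x,y\in I$, of
$$
\int_0^1\mathbb E\big[V_x^sV_y^{s'}\,\partial_{xy}g(R_s+u(R-R_s))\big]\,du-\mathbb E[V_x^sV_y^{s'}]\;\mathbb E\partial_{xy}g(R).\tag{11}
$$

If both arguments of $\partial_{xy}g$ are replaced by $R_{ss'}$, then (11) vanishes by independence. By (10), each argument is within $\zeta$ of $R_{ss'}$ in the supremum norm. Each replacement therefore changes $\partial_{xy}g$ by at most $e\zeta\sum_zU_{xyz}(R_{ss'})$. Using independence again, and then $U_{xyz}(R_{ss'})\le e\,U_{xyz}(R)$, the absolute value of (11) is at most
$$
2e^2\zeta\;\mathbb E|V_x^sV_y^{s'}|\sum_z\mathbb EU_{xyz}(R).
$$
Summing with (10) and tameness gives
$$
|\psi'(\theta)|\le e^2\zeta\Lambda^4\gamma^3\,\psi(\theta)\le\frac{2e^2}{\Lambda}\,\psi(\theta).
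$$
Hence $\psi(1)\le2\psi(0)$. ∎
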